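\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Gossips and Feedback: Densities of Small-Step Opinion Oscillations in Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
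\maketitle

\begin{abstract}
In the gossip version of Friedkin and Johnsen's model, opinions oscillate around the equilibrium of the synchronous model. This paper studies the stationary law of these oscillations. For one agent between two stubborn leaders the law is a Bernoulli convolution, whose absolute continuity depends on the arithmetic of the step size. We show that with mutual influence and small steps, arithmetic plays no role. Suppose that at least two agents are not totally stubborn, that these agents form a strongly connected graph, and that a controllability condition holds, as it does when they are all prejudiced and their prejudices are distinct. Then, for \emph{every} step size $\eps$ below a threshold depending on the model, the joint law of their opinions has a density and is within $O(\sqrt\eps)$ of a Gaussian law in total variation. For steps close to the largest admissible one, the law is singular. The proof also yields, in each dimension $n\ge2$, a nonempty open set of affine iterated function systems whose self-affine measures are all absolutely continuous.
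\end{abstract}

\section{Introduction}

Models of opinion dynamics with obstinate agents explain how disagreement can survive in a connected society. When the agents meet in random pairs, these models also predict that opinions keep moving~\cite{ACFO}. Frasca, Ravazzi, Tempo and Ishii~\cite{FRTI} introduced a gossip dynamics of this kind and proved that its time averages converge to the equilibrium of Friedkin and Johnsen's model~\cite{FJ}. The opinions themselves converge only in distribution~\cite{RFTI}. A survey taken at a late time therefore returns a sample from a stationary law, of which the classical equilibrium is just the mean. The first question about this law is whether it has a density, or whether the group is confined to a set of opinion profiles of zero volume.

Two lines of research bear on this question. The first comes from fractal geometry. One agent who listens to two stubborn leaders has a Bernoulli convolution as stationary law, see~\cite{ACFO} and~\cite[Section~5.2.1]{PT}, and related laws arise in mean-field opinion models~\cite{CC}. Bernoulli convolutions are singular when the contraction ratio is the reciprocal of a Pisot number in $(1,2)$~\cite{Erdos}, and a recent preprint gives further singular ratios~\cite{OAI}. They have a density for almost every ratio in $(1/2,1)$~\cite{Solomyak} and for various classes of algebraic ratios~\cite{Varju,KK1,KK2}. To our knowledge, it is not known whether they have a density for all ratios close to one. With several agents the law is a self-affine measure. The criteria for absolute continuity that we know of in higher dimension either hold for almost every parameter~\cite{Shmerkin,JPS}, or concern similarities and need a spectral gap or a separation condition~\cite{LV,KK1}.

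The second line of research regards the dynamics as a stochastic approximation with constant step. For small steps the rescaled stationary law is close to a Gaussian, weakly and in Wasserstein distance~\cite{CMM,Wang}. These distances cannot tell a singular law from an absolutely continuous one. In total variation, by contrast, every singular law is at maximal distance from a nondegenerate Gaussian.

In this paper we answer the question for all sufficiently small steps, when the agents who are not totally stubborn are at least two, are strongly connected, and satisfy a controllability condition. The stationary law then has a density, and it is Gaussian up to an error $O(\sqrt\eps)$ in total variation, where $\eps$ is the step size. There is no exceptional set of steps, and no arithmetic or separation hypothesis on the weights. Thus the statement sought for Bernoulli convolutions is true for groups with feedback. We also bound from below the smoothness of the law of each individual opinion, in terms of the size of the group and of a spectral gap. Our thresholds on $\eps$ depend on the model and are not explicit. Some threshold is necessary, since large steps give singular laws.

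The proof rests on a geometric picture. A long sequence of meetings squeezes the set of profiles into a thin needle. Because of feedback, the law is smooth along a typical needle, and the needles through a typical point have many directions. Hochman and Rapaport~\cite[Theorem~1.5]{HR} used this picture in the plane to obtain full dimension. Transversality of directions also underlies the absolute continuity results of Tsujii~\cite{Tsujii} and of Brown, Lee, Obata and Ruan~\cite{BLOR} for hyperbolic systems. Algom, Rodriguez Hertz and Wang~\cite{ARW} have recently obtained densities for the line projections of certain planar self-affine measures. We borrow two classical Fourier computations, namely Kaufman's proof of Marstrand's projection theorem~\cite{Kaufman} and the velocity averaging lemma~\cite{GLPS}. Our contribution is to combine them with an almost sharp density bound for the \emph{joint} law of the opinions and of the needle direction. The loss in this bound vanishes with the step size, while the gain from the two computations does not.

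\subsection*{Paper organization}
Section~\ref{sect:model} describes the dynamics and the one-agent example. Section~\ref{sect:results} states the results, first for gossip and then for a class of positive affine iterations. The main proofs are in Section~\ref{sect:analysis}, and the last section lists some open problems.

\subsection*{Notation}
We write $\be_i$ for the coordinate vectors, $\1$ for the vector of ones, $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|_p$ for the norm of $L^p$. The characteristic function of a random vector $Y$ is $\varphi_Y$. A matrix is Hurwitz if its eigenvalues have negative real parts. Vectors $v_e$ are said to \emph{control} a matrix $B$ if no proper $B$-invariant subspace contains them all. Equivalently, no complex left eigenvector of $B$ annihilates them all. When $-B$ is Hurwitz and $p_e>0$, this holds exactly when the solution $S$ of $BS+SB^\top=\sum_e p_ev_ev_e^\top$ is positive definite.

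\section{Gossips with small steps}\label{sect:model}

Let $(\V,\E)$ be a finite directed graph with a self-loop at every node, and put $\neigh_i=\{j:(i,j)\in\E\}$. Let $W$ be a row-stochastic matrix such that, for $i\ne j$, $W_{ij}>0$ exactly when $(i,j)\in\E$. Agent $i$ has a prejudice $u_i$, which we scale to lie in $[-1,1]$, and a susceptibility $\lambda_i\in[0,1]$. We call the agent \emph{prejudiced} if $\lambda_i<1$. With $\Lambda=\operatorname{diag}(\lambda_i)$, Friedkin and Johnsen's model is
\begin{equation}\label{eq:FJ}
x(k+1)=\Lambda Wx(k)+(I-\Lambda)u,\qquad x(0)=u.
\end{equation}

\subsection{The gossip model}
Put $\kappa_i=(1-\lambda_i)/|\neigh_i|$, $\omega_{ij}=\lambda_iW_{ij}$ for $j\neq i$, and $\omega_{ii}=0$. The gossip dynamics starts from $u$ and draws independent uniform edges. When $(i,j)$ is drawn, only agent $i$ moves, according to
\begin{equation}\label{eq:gossip}
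x_i(k+1)=x_i(k)+\eps\Big(\kappa_i\big(u_i-x_i(k)\big)+\omega_{ij}\big(x_j(k)-x_i(k)\big)\Big).
\end{equation}
This is the update rule of~\cite{FRTI} with $h_i=1-\eps\kappa_i$ and $h_i\gamma_{ij}=\eps\omega_{ij}$ for $j\ne i$. The value $\eps=1$ gives the weights proposed there to reproduce~\eqref{eq:FJ} on average.

An agent with $\lambda_i=0$ or $\neigh_i=\{i\}$ never moves and is called \emph{totally stubborn}. The other agents are called \emph{regular}. They form a set $\Reg$ of cardinality $n$.

\begin{assumption}[Feedback]\label{ass:feedback}\rm
We have $n\ge2$, the graph induced on $\Reg$ is strongly connected, and some regular agent is prejudiced or has a totally stubborn neighbor.
\end{assumption}

From now on the state $x\in\real^n$ collects the opinions of the regular agents. The edge $e$, which has probability $p_e=1/|\E|$, acts by
\begin{equation}\label{eq:maps}
f_e(x)=x+\eps(M_ex+b_e),\qquad A_e:=I+\eps M_e,
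\end{equation}
where $M_e$ and $b_e$ are read off from~\eqref{eq:gossip}. They vanish if $e$ starts at a totally stubborn agent. The admissible steps are
$$0<\eps<\bar\eps:=1\big/\max_{i\in\Reg,\,j\in\neigh_i}(\kappa_i+\omega_{ij}).$$
For these steps $A_e$ is nonnegative and $f_e$ maps the cube $K=[-1,1]^n$ into itself. Define
\begin{equation}\label{eq:data}
L=-\sum_ep_eM_e,\qquad x^\star=L^{-1}\sum_ep_eb_e,\qquad v_e=M_ex^\star+b_e .
\end{equation}
The matrix $|\E|L$ is the restriction of $I-\Lambda W$ to $\Reg$. Under Assumption~\ref{ass:feedback}, $I-\eps L$ is irreducible and substochastic, with a row sum smaller than one. Hence its powers tend to zero and $-L$ is Hurwitz. The vector $x^\star$ is the limit of~\eqref{eq:FJ} on $\Reg$.

Let $e_1,e_2,\dots$ be independent edges. The products $A_{e_1}\cdots A_{e_k}$ are nonnegative with mean $(I-\eps L)^k$. Therefore the nested sets $f_{e_1}\circ\dots\circ f_{e_k}(K)$ shrink almost surely to a point $X$. Its law $\mu_\eps$ is the unique stationary law on $K$ and the limit in distribution of $x(k)$. Its mean is $x^\star$ for every admissible $\eps$.

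\subsection{Example from~\cite{ACFO}}\label{sect:example}
Consider one regular agent with $\lambda_i=1$, who gives weight $1/2$ to each of two totally stubborn agents with opinions $\pm1$. The nontrivial updates are $x\mapsto(1-\eps/2)x\pm\eps/2$. The stationary law is thus the law of
$$\frac\eps2\sum_{k\ge0}\pm\Big(1-\frac\eps2\Big)^k$$
with independent fair signs. It has a density for almost every $\eps\in(0,1)$~\cite{Solomyak}, and yet it is singular for $\eps=3-\sqrt5$~\cite{Erdos}. The only part of Assumption~\ref{ass:feedback} that fails here is $n\ge2$.

\section{The law of the oscillations}\label{sect:results}

The vector $\eps v_e$ is the displacement caused by the meeting $e$ when the group is at equilibrium. We ask that these displacements excite every mode of the expected dynamics.

\begin{assumption}[Controllability]\label{ass:control}\rm
The vectors $v_e$ control $L$. That is, the solution $\Sigma$ of
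$$L\Sigma+\Sigma L^\top=\sum_ep_ev_ev_e^\top$$
is positive definite.
\end{assumption}

Call a regular agent $i$ \emph{settled} if $v_{(i,j)}=0$ for all $j\in\neigh_i$. The next lemma shows that Assumption~\ref{ass:control} is mild.

\begin{lemma}[Sufficient conditions]\label{lem:control}
Under Assumption~\ref{ass:feedback}, Assumption~\ref{ass:control} holds if no agent is settled. It also holds if the regular agents are all prejudiced and have pairwise distinct prejudices.
\end{lemma}

\begin{proof}
With $x_j^\star=u_j$ for $j\notin\Reg$, we have
$$v_{(i,j)}=\big(\kappa_i(u_i-x_i^\star)+\omega_{ij}(x_j^\star-x_i^\star)\big)\be_i.$$
So we must exclude a left eigenvector $\xi$ of $L$ supported on the settled agents. The first claim follows.

In the second case, let $i$ be settled. Its self-loop gives $x_i^\star=u_i$, and its other edges give $x_j^\star=u_i$ for all $j\in\neigh_i$. Hence distinct settled agents have disjoint sets $\neigh_i$. Suppose $\xi_i\ne0$, and choose a regular $j\in\neigh_i\setminus\{i\}$. Then $j$ is not settled, so $(\xi^\top L)_j=0$. But $i$ is the only settled agent with neighbor $j$, so $(\xi^\top L)_j=\xi_iL_{ij}\neq0$, a contradiction.
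\end{proof}

Let $G$ be the density of the Gaussian law $\mathsf N(0,\Sigma)$. Our main result is the following.

\begin{theorem}[Density and Gaussian limit]\label{thm:main}
Under Assumptions~\ref{ass:feedback} and~\ref{ass:control}, there is a polynomial $\beta$, and for each $p\in[1,\infty)$ there are $\eps_p,C_p>0$, such that for every $\eps\in(0,\eps_p)$:
\begin{enumerate}
\item the law $\mu_\eps$ is absolutely continuous, with density in $L^p(\real^n)$;
\item the density $\rho_\eps$ of $(X-x^\star)/\sqrt\eps$ satisfies
$$\big\|\rho_\eps-(1+\sqrt\eps\,\beta)\,G\big\|_p\le C_p\,\eps\log(1/\eps).$$
\end{enumerate}
\end{theorem}

Taking $p=1$, we obtain
$$\sup_{\mathcal S\text{ Borel}}\big|\mu_\eps(\mathcal S)-\mathsf N(x^\star,\eps\Sigma)(\mathcal S)\big|=\frac{\sqrt\eps}2\int|\beta|\,G+O\big(\eps\log(1/\eps)\big).$$
The order $\sqrt\eps$ is therefore exact whenever $\beta\ne0$. If the boundary of $\mathcal S$ has zero volume, Breiman's law of large numbers~\cite{Breiman} identifies $\mu_\eps(\mathcal S)$ with the long-run fraction of time that the opinions spend in $\mathcal S$.

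Individual opinions can be more regular than the whole profile. By the Perron--Frobenius theorem, $L$ has a simple eigenvalue $\alpha>0$ with positive eigenvectors,
$$Lr=\alpha r,\qquad L^\top q=\alpha q,\qquad q\cdot r=1,$$
and the smallest real part $\alpha_2$ of its other eigenvalues exceeds $\alpha$.

\begin{theorem}[Smoothness of individual opinions]\label{thm:smooth}
Let Assumptions~\ref{ass:feedback} and~\ref{ass:control} hold, and let $j\ge0$ be an integer with
$$j+1<\frac n2\Big(1-\frac\alpha{\alpha_2}\Big).$$
Then, for every sufficiently small $\eps$, each coordinate of $X$, and each convex combination of its coordinates, has a density of class $C^j$.
\end{theorem}

A standard volume count shows that the restriction to small steps cannot be dropped.

\begin{proposition}[Large steps]\label{prop:singular}
Under Assumption~\ref{ass:feedback}, the law $\mu_\eps$ is singular for every admissible $\eps$ such that
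\begin{equation}\label{eq:singular}
\prod_{i\in\Reg}\prod_{j\in\neigh_i}\big(1-\eps(\kappa_i+\omega_{ij})\big)<|\E|^{-|\E|}.
\end{equation}
In particular, it is singular for all admissible $\eps$ close enough to $\bar\eps$.
\end{proposition}

\begin{proof}
The left side of~\eqref{eq:singular} is $\prod_e\det A_e$, so we can choose $\chi$ with $\log|\E|<\chi<-\sum_ep_e\log\det A_e$. Let $\mathcal S_k$ be the union of the images of $K$ under the compositions of $k$ maps whose determinant is at most $\e^{-\chi k}$. Its volume is at most $2^n|\E|^k\e^{-\chi k}$, which is summable in $k$. By the law of large numbers, almost surely $X\in\mathcal S_k$ for all large $k$. Thus $\mu_\eps$ is carried by the null set $\limsup_k\mathcal S_k$.
\end{proof}

\subsection{Relating gossip and positive affine iterations}
The proofs use only a few features of the model. Consider any finite family of maps of the form~\eqref{eq:maps}, with any positive probabilities $p_e$, and define $L,x^\star,v_e,\Sigma,r,q$ as above.

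\begin{assumption}\label{ass:general}\rm
\begin{enumerate}[(a)]
\item Each $M_e$ has nonnegative off-diagonal entries, and $|(b_e)_i|\le-(M_e\1)_i$ for all $i$.
\item We have $n\ge2$, and $-L$ is irreducible and Hurwitz.
\item The vectors $v_e$ control $L$.
\item The span of the vectors $(v_e,M_er)\in\real^n\times\real^n$ contains $\{0\}\times\real^n$, and the vectors $M_e^\top q$ span $\real^n$.
\end{enumerate}
\end{assumption}

For small $\eps$, condition (a) makes $A_e$ nonnegative and $K$ invariant. So $X$ and $\mu_\eps$ are defined as before.

\begin{proposition}\label{prop:gossip}
Under Assumptions~\ref{ass:feedback} and~\ref{ass:control}, the gossip model satisfies Assumption~\ref{ass:general}.
\end{proposition}

\begin{proof}
Condition (a) follows from~\eqref{eq:gossip}, condition (b) was noted in Section~\ref{sect:model}, and (c) is Assumption~\ref{ass:control}. For (d), observe that the edges leaving $i\in\Reg$ change only $x_i$, and that no other edge changes it. Since $\sum_ev_e=0$, this gives $\sum_{j}v_{(i,j)}=0$ and $\sum_jM_{(i,j)}=-|\E|\,\be_i\be_i^\top L$. Consequently
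$$\sum_{j\in\neigh_i}\big(v_{(i,j)},M_{(i,j)}r\big)=\big(0,-|\E|\alpha r_i\be_i\big),\qquad
\sum_{j\in\neigh_i}M_{(i,j)}^\top q=-|\E|\,q_iL^\top\be_i .$$
As $r$ and $q$ are positive and $L$ is invertible, (d) follows.
\end{proof}

Thus (d) is a consequence of asynchrony. Theorems~\ref{thm:main} and~\ref{thm:smooth} are now special cases of the next statement, which is proved in Section~\ref{sect:analysis}.

\begin{theorem}[Positive affine iterations]\label{thm:general}
Under Assumption~\ref{ass:general}, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:smooth} hold. The same $\eps_p$ and $C_p$ serve for all data $(p_e,M_e,b_e)_e$ that satisfy Assumption~\ref{ass:general} and are close enough to the given ones.
\end{theorem}

This has a consequence for self-affine measures which we have not found in the literature.

\begin{corollary}[Open sets of absolutely continuous measures]
Let $n\ge2$ and $p\in[1,\infty)$. Among the systems of $n^2$ affine maps of $\real^n$ with positive probabilities, there is a nonempty open set on which the maps are contractions in the maximum norm and the stationary measure has a density in $L^p$.
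\end{corollary}

\begin{proof}
Take the gossip model with $W=\1\1^\top/n$ and $\Lambda=I/2$, and with prejudices that all differ from their average $\bar u$. Then $x_i^\star=(u_i+\bar u)/2\ne u_i$, so the $v_e$ span $\real^n$. By (d), the vectors $(v_e,M_er)$ span $\real^{2n}$. Hence (b), (c) and (d) survive small perturbations of the data. Adding a small positive multiple of $\1\1^\top-(n+1)I$ to each $M_e$ makes all the inequalities in (a) strict. Theorem~\ref{thm:general} then applies, with one fixed small $\eps$, on an open set of data. For fixed $\eps$, the correspondence~\eqref{eq:maps} between data and maps is a homeomorphism.
\end{proof}

\subsection{Further examples}
In the four-agent experiment of~\cite{FJ}, as reported in~\cite{FRTI}, agent~3 is totally stubborn, and the other three agents are prejudiced and listen to each other. Their prejudices are $25,25,85$ and their equilibrium opinions are about $60,60,75$, so none is settled. Theorem~\ref{thm:main} applies.

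For $W=\1\1^\top/n$, $\Lambda=\lambda I$ with $0<\lambda<1$, and distinct prejudices, we have $\alpha/\alpha_2=1-\lambda$. For small steps, each opinion then has a $C^j$ density whenever $j+1<n\lambda/2$.

Finally, take two agents with distinct prejudices who listen to each other, with $W_{ii}=1/24$ and $\lambda_i=1-W_{ii}$. Both assumptions hold, and~\eqref{eq:singular} holds at $\eps=1$. The weights of~\cite{FRTI} give a singular law here, while all small steps give a density with the same mean.

\section{Analysis of the stationary law}\label{sect:analysis}

We work under Assumption~\ref{ass:general}. The proof of Theorem~\ref{thm:general} has five parts: (i) a density bound for random maps close to the identity; (ii) a rank-one approximation of products of the update matrices; (iii) the proof of absolute continuity; (iv) the Gaussian expansion; (v) the smoothness of individual opinions. Throughout, $\eps$ is sufficiently small. The constants $C$ may change from line to line, and do not depend on $\eps$ or on the number of steps.

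\subsection{Random maps close to the identity}\label{sect:maps}
Consider maps of $\real^d$ of the form
$$F_e(z)=z+\eps V_e(z)+\eps^2R_e(z),$$
chosen with probabilities $p_e$. We call them a \emph{stable family with drift $B$} if the following conditions hold.
\begin{itemize}
\item Each $V_e$ is smooth, does not depend on $\eps$, and agrees with an affine map outside a compact set.
\item Each $R_e$ is smooth and may depend on $\eps$, but $R_e$ and its derivative are uniformly bounded.
\item We have $\sum_ep_eV_e(z)=-Bz$, the matrix $-B$ is Hurwitz, and the vectors $V_e(0)$ control $B$.
\end{itemize}
Each $F_e$ is a diffeomorphism for small $\eps$. Let $F^{(k)}$ be a composition of $k$ independent maps of the family.

\begin{lemma}\label{lem:stable}
A stable family has the following properties.
\begin{enumerate}[(a)]
\item Let $\nu\ge1$, and let $c>0$ be smaller than the real parts of all eigenvalues of $B$. For $\eps$ small in terms of $\nu$ and $c$, and for all $k$,
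$$\Exp|F^{(k)}(z)-F^{(k)}(z')|^\nu\le C\e^{-\nu c\eps k}|z-z'|^\nu.$$
\item Let $U$ be independent of the maps and uniform on a fixed compact set of positive volume. For all $k$, the density of $F^{(k)}(U)$ is at most $\eps^{-C}\exp(C\eps^{3/2}k)$.
\end{enumerate}
\end{lemma}

The point of (b) is that the growth rate $\eps^{3/2}$ is much smaller than the contraction rate $\eps$ in (a).

\begin{proof}
(a) By Lyapunov's theorem there are $c'>c$ and a positive definite $Q$ with $z^\top QBz\ge c'|z|_Q^2$, where $|z|_Q^2=z^\top Qz$. Since $V_e$ and $R_e$ are Lipschitz, a first-order expansion in $\eps$ gives
$$\sum_ep_e|F_e(z)-F_e(z')|_Q^\nu\le\big(1-\nu c'\eps+O(\eps^2)\big)|z-z'|_Q^\nu .$$
The claim follows by iteration.

(b) We pass to the variable $y=z/\sqrt\eps$, in which the maps are $T_e(y)=F_e(\sqrt\eps y)/\sqrt\eps$. Densities evolve by the positive operator
$$Pg(y)=\sum_ep_eJ_e(y)\,g\big(y+\zeta_e(y)\big),\qquad \zeta_e(y)=T_e^{-1}(y)-y,$$
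where $J_e$ is the Jacobian determinant of $T_e^{-1}$.

We have $F_e^{-1}(z)=z-\eps V_e(z)+O(\eps^2(1+|z|))$. Since $\operatorname{div}V_e$ is constant outside a compact set, we also have $J_e(y)=1-\eps\operatorname{div}V_e(\sqrt\eps y)+O(\eps^2)$. Put $\jp y=(1+|y|_Q^2)^{1/2}$ and $D=\sum_ep_eV_e(0)V_e(0)^\top$. Then, uniformly in $y$,
\begin{align*}
\zeta_e&=-\sqrt\eps\,V_e(0)+O(\eps\jp y),&
\sum_ep_e\zeta_e&=\eps By+O(\eps^{3/2}\jp y),\\
\sum_ep_eJ_e&=1+\eps\tr B+O(\eps^2),&
\sum_ep_e\zeta_e\zeta_e^\top&=\eps D+O(\eps^{3/2}\jp y^2).
\end{align*}
In particular $|\zeta_e|\le C\sqrt\eps\jp y$, so $\jp{\cdot}$ is comparable to $\jp y$ on the segment from $y$ to $y+\zeta_e$.

Fix $m>d$ with $mc'\ge\tr B+3$, and let $H(y)=\jp y^{-m}$. Suppose that $|\nabla^ig|\le C\jp y^{-i}H$ for $0\le i\le3$. This holds for $H$ and for every Schwartz function. Taylor's formula then gives
\begin{equation}\label{eq:taylor}
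Pg=g+\eps\A g+O(\eps^{3/2}H),\qquad
\A g:=\operatorname{div}(g\,By)+\tfrac12\tr(D\nabla^2g).
\end{equation}

By controllability, the solution $S$ of $BS+SB^\top=D$ is positive definite. The density $G_S$ of $\mathsf N(0,S)$ satisfies $\A G_S=0$. Moreover
$$\A H\le\big(\tr B-mc'+O(\jp y^{-2})\big)H,$$
which is at most $-2H$ outside a compact set. Since $G_S>0$, we get $\A H\le-2H+CG_S$ everywhere. By~\eqref{eq:taylor} there is thus a constant $C_0>0$ with
\begin{equation}\label{eq:two}
PG_S\le G_S+C_0\eps^{3/2}H,\qquad PH\le(1-\eps)H+C_0\eps G_S .
\end{equation}
For $w=G_S+C_0\sqrt\eps H$, these two inequalities add up to
\begin{equation}\label{eq:super}
Pw\le(1+C_0^2\eps^{3/2})\,w .
\end{equation}
The density of $U/\sqrt\eps$ is bounded and is supported where $|y|\le C/\sqrt\eps$. Hence it is at most $\eps^{-C}w$. We iterate~\eqref{eq:super} and return to the variable $z$ to obtain (b).
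\end{proof}

We record one more consequence. For $k\le\eps^{-3/2}$, inequality~\eqref{eq:super} gives $P^kG_S\le CH$. Then~\eqref{eq:two} gives $P^{k+1}H\le(1-\eps)P^kH+C\eps H$, and by induction
\begin{equation}\label{eq:PH}
P^kH\le CH\qquad\text{for }k\le\eps^{-3/2}.
\end{equation}

\subsection{Products of the update matrices}\label{sect:products}
The matrices $A_e$ and their transposes act on the simplices
$$\Delta=\{\ell\ge0:q\cdot\ell=1\},\qquad\Delta'=\{\pi\ge0:r\cdot\pi=1\}$$
by $\Phi_e(\ell)=A_e\ell/(q\cdot A_e\ell)$ and $\Psi_e(\pi)=A_e^\top\pi/(r\cdot A_e^\top\pi)$. Densities on the simplices refer to $(n-1)$-dimensional volume.

\begin{lemma}\label{lem:three}
Lemma~\ref{lem:stable} applies to the maps $f_e$ on $\real^n$, to the maps $(f_e,\Phi_e)$ on $K\times\Delta$, and to the maps $\Psi_e$ on $\Delta'$. The drifts are, respectively,
$$L,\qquad L\oplus(L-\alpha I)|_{q^\perp},\qquad(L^\top-\alpha I)|_{r^\perp}.$$
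\end{lemma}

\begin{proof}
In the variable $x-x^\star$, the maps $f_e$ form a stable family by Assumption~\ref{ass:general}(b),(c). Next,
$$\Phi_e(\ell)=\ell+\eps\,\frac{M_e\ell-(q\cdot M_e\ell)\ell}{1+\eps\,q\cdot M_e\ell}.$$
The numerator has mean $-L\ell+\alpha\ell=-(L-\alpha I)(\ell-r)$, which is linear in $\ell-r\in q^\perp$. On $q^\perp$, the eigenvalues of $L-\alpha I$ have real parts at least $\alpha_2-\alpha>0$.

In the variable $z=(x-x^\star,\ell-r)$ we have $V_e(0)=(v_e,(I-rq^\top)M_er)$. By Assumption~\ref{ass:general}(d), the span of these vectors contains $\{0\}\times q^\perp$. It therefore contains every $(v_e,0)$ as well, and Assumption~\ref{ass:general}(c) shows that the vectors $V_e(0)$ control the drift $B$.

To define the maps globally, take a smooth compactly supported $\chi$ equal to one on the state space. Replace $V_e$ by $-Bz+\chi(V_e+Bz)$, and $R_e$ by $\chi R_e$. This yields a stable family. It does not alter the dynamics on $K\times\Delta$, because this set is invariant.

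The maps $\Psi_e$ are treated in the same way, in the variable $\pi-q\in r^\perp$. Here the vectors $V_e(0)=(I-qr^\top)M_e^\top q$ span $r^\perp$, again by Assumption~\ref{ass:general}(d).
\end{proof}

Fix $0<c<\min\{\alpha,\alpha_2-\alpha\}$. Given a number of steps $k$, we set $t=\eps k$ and write
$$a\lesssim a'\quad\text{for}\quad a\le\eps^{-C}\e^{C\sqrt\eps\,t}\,a'.$$
Let $f_{e_1}\circ\dots\circ f_{e_k}(x)=Ax+b$, and let $\Phi=\Phi_{e_1}\circ\dots\circ\Phi_{e_k}$ and $\Psi=\Psi_{e_k}\circ\dots\circ\Psi_{e_1}$. Define
$$s=q\cdot Ar,\qquad\ell=\Phi(r)=Ar/s,\qquad\pi=\Psi(q)=A^\top q/s .$$
In the picture of the introduction, $s$ is the length of the needle and $\ell$ is its direction.

\begin{lemma}\label{lem:rank}
For every real $\nu$, we have $\Exp s^\nu\le\exp(-\nu\alpha t+C_\nu\eps t)$. The same bound holds for $s_\theta=r\cdot A^\top\theta$, uniformly in $\theta\in\Delta'$. Moreover,
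\begin{equation}\label{eq:rank}
\Exp\|A-s\,\ell\pi^\top\|\lesssim\e^{-(\alpha+c)t}.
\end{equation}
\end{lemma}

\begin{proof}
We have $s=\prod_{i=1}^k(q\cdot A_{e_i}\ell_i)$, where $\ell_i=\Phi_{e_{i+1}}\circ\dots\circ\Phi_{e_k}(r)$. For every $\ell'\in\Delta$,
$$\sum_ep_e(q\cdot A_e\ell')^\nu=1-\nu\alpha\eps+O(\eps^2).$$
Averaging successively over $e_1,e_2,\dots,e_k$ gives the bound for $s$. The same argument with the transposed matrices, in the reverse order, applies to $s_\theta$.

Next, $A\be_i=s\pi_i\Phi(\be_i/q_i)$, so that
$$(A-s\,\ell\pi^\top)\be_i=s\pi_i\big(\Phi(\be_i/q_i)-\Phi(r)\big).$$
Now~\eqref{eq:rank} follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:stable}(a).
\end{proof}

\subsection{Absolute continuity}\label{sect:ac}
Let $\psi$ be a smooth probability density supported in the unit ball of $\real^n$, and let $\psi_h=h^{-n}\psi(\cdot/h)$. The next estimate is the core of the paper.

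\begin{proposition}\label{prop:key}
There is $\sigma>0$, independent of $\eps$, such that for all $0<h\le1/2$,
$$\|\mu_\eps*(\psi_h-\psi_{2h})\|_1\le\eps^{-C}h^\sigma .$$
\end{proposition}

\begin{proof}
For a random vector $Y$, put $N(Y)=\|\law(Y)*(\psi_h-\psi_{2h})\|_1$. Then
\begin{align}
|N(Y)-N(Y')|&\le Ch^{-1}\,\Exp|Y-Y'|,\label{eq:N1}\\
|N(Y)-N(Y')|&\le2\,\|\law(Y)-\law(Y')\|_{\rm var},\label{eq:N2}
\end{align}
where $\|\cdot\|_{\rm var}$ is the total variation norm. If $Y$ takes values in a fixed bounded set, then also
\begin{equation}\label{eq:N3}
N(Y)^2\le Ch\int|\xi|\,|\varphi_Y(\xi)|^2\,d\xi .
\end{equation}
This follows from the Cauchy--Schwarz inequality, Plancherel's theorem, and the bound $|\hat\psi(h\xi)-\hat\psi(2h\xi)|^2\le Ch|\xi|$.

Choose $k$, and then $\tau$, so that
$$h/2\le\e^{-(\alpha+2c/3)t}\le h,\qquad\tau=\e^{-(\alpha+c/3)t}.$$
Both $h$ and $\tau$ lie, up to constants, between the scales $\e^{-(\alpha+c)t}$ and $\e^{-\alpha t}$, which govern the width and the length of the needle.

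\smallskip\noindent\emph{Step 1: approximation by variables with bounded densities.}
We have $X=AX'+b$, where $X'$ is built from $e_{k+1},e_{k+2},\dots$ as $X$ is built from $e_1,e_2,\dots$. Let $U_1,U_2,U_3,U_4,Z$ be uniform on $K,\Delta,\Delta',K,[0,1]$, respectively, independent of each other and of the edges. With $k'=\lceil1+\alpha/c\rceil k$, set
\begin{align*}
\tilde X&=f_{e_1}\circ\dots\circ f_{e_{k'}}(U_1),&
\tilde\ell&=\Phi_{e_1}\circ\dots\circ\Phi_{e_{k'}}(U_2),\\
\tilde\pi&=\Psi(U_3),&
\tilde X'&=f_{e_{k+1}}\circ\dots\circ f_{e_{2k}}(U_4).
\end{align*}
By Lemmas~\ref{lem:stable}(b) and~\ref{lem:three}, the pair $(\tilde X,\tilde\ell)$ has a joint density $\varrho\lesssim1$. Likewise $\tilde\pi$ and $\tilde X'$ have densities $\lesssim1$. By Lemma~\ref{lem:stable}(a),
$$\Exp|\tilde X-X|\le C\e^{-(\alpha+c)t},\qquad
\Exp\big[|\tilde\ell-\ell|^2+|\tilde\pi-\pi|^2+|\tilde X'-X'|^2\big]\le C\e^{-2ct}.$$
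Indeed, in each case we compare the images, under one random composition, of two bounded points that are independent of that composition. Define
$$Y_1=b+s\,(\tilde\pi\cdot\tilde X')\,\ell,\qquad Y_2=Y_1+\tau Z\ell,\qquad Y_3=\tilde X+\tau Z\tilde\ell .$$
Then
\begin{align*}
X-Y_1&=(A-s\,\ell\pi^\top)X'+s\,(\pi\cdot X'-\tilde\pi\cdot\tilde X')\,\ell,\\
Y_2-Y_3&=(Y_1-X)+(X-\tilde X)+\tau Z(\ell-\tilde\ell).
\end{align*}
By Lemma~\ref{lem:rank} and the Cauchy--Schwarz inequality, both differences have expected norm $\lesssim\e^{-(\alpha+c)t}$. Hence~\eqref{eq:N1} gives
\begin{equation}\label{eq:step1}
|N(X)-N(Y_1)|+|N(Y_2)-N(Y_3)|\lesssim\e^{-ct/3}.
\end{equation}

\smallskip\noindent\emph{Step 2: smoothness along the needle.}
For $\theta\in\Delta'$, let $g_\theta$ be the density of $\theta\cdot\tilde X'$, and put
$$\mathcal I(\theta)=\int_\real|a|\,|\varphi_{\tilde X'}(a\theta)|^2\,da .$$
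The map $(a,\theta)\mapsto a\theta$ is injective for $a\ne0$, and its Jacobian is a constant multiple of $|a|^{n-1}$. Since $n\ge2$, we have $|a|\le|a|^{n-1}$ for $|a|\ge1$. (This is the step that fails for a single agent.) Using Plancherel's theorem, we find
$$\Exp\,\mathcal I(\tilde\pi)\lesssim\int_{\Delta'}\mathcal I(\theta)\,d\theta\le C+C\int_{\real^n}|\varphi_{\tilde X'}|^2\lesssim1 .$$
The densities $g_\theta$ are supported in a fixed interval, and $|\e^{\mathrm iaz}-1|^2\le2|az|$. So, for every real $z$,
$$\|g_\theta(\cdot-z)-g_\theta\|_1\le C\|g_\theta(\cdot-z)-g_\theta\|_2\le C\big(|z|\,\mathcal I(\theta)\big)^{1/2}.$$

Now condition on $e_1,\dots,e_k,U_3,Z$. This fixes $b,s,\ell,\tilde\pi$ and leaves the law of $\tilde X'$ unchanged. The vectors $Y_1$ and $Y_2$ are the images of $\tilde\pi\cdot\tilde X'$ and of $\tilde\pi\cdot\tilde X'+\tau Z/s$ under the same map $a\mapsto b+sa\ell$. Therefore
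\begin{equation}\label{eq:step2}
\begin{aligned}
\|\law(Y_1)-\law(Y_2)\|_{\rm var}&\le C\,\Exp\big[(\tau\,\mathcal I(\tilde\pi)/s)^{1/2}\big]\\
&\le C\big(\tau\,\Exp[s^{-1}]\big)^{1/2}\big(\Exp\,\mathcal I(\tilde\pi)\big)^{1/2}\lesssim\e^{-ct/6}.
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 3: averaging over the directions.}
Let $\hat\varrho(\xi,\ell')=\int\e^{\mathrm i\xi\cdot x}\varrho(x,\ell')\,dx$. Since $Z$ is independent of $(\tilde X,\tilde\ell)$,
$$\varphi_{Y_3}(\xi)=\int_\Delta\hat\varrho(\xi,\ell')\,\varphi_Z(\tau\,\xi\cdot\ell')\,d\ell' .$$
For $\xi\neq0$, the set $\{\ell'\in\Delta:|\xi\cdot\ell'|\le a\}$ has volume at most $Ca/|\xi|$. Indeed, its volume is a fixed multiple of the $n$-dimensional volume of the cone joining it to the origin, and this cone lies in a bounded part of the slab $\{z:|\xi\cdot z|\le a\}$. As $|\varphi_Z(a)|\le\min\{1,2/|a|\}$, it follows that
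$$\int_\Delta|\varphi_Z(\tau\,\xi\cdot\ell')|^2d\ell'
\le\int_0^1\operatorname{vol}\Big\{\ell'\in\Delta:|\xi\cdot\ell'|\le\frac2{\tau\sqrt a}\Big\}\,da\le\frac C{\tau|\xi|}.$$
We apply the Cauchy--Schwarz inequality in $\ell'$ and Plancherel's theorem in $\xi$, and obtain
$$\int|\xi|\,|\varphi_{Y_3}(\xi)|^2d\xi\le\frac C\tau\,\|\varrho\|_2^2\lesssim\frac1\tau .$$
Since $\tau\le1$, the vector $Y_3$ lies in a fixed bounded set. So~\eqref{eq:N3} gives
\begin{equation}\label{eq:step3}
N(Y_3)\lesssim(h/\tau)^{1/2}\lesssim\e^{-ct/6}.
\end{equation}

By~\eqref{eq:N2} and~\eqref{eq:step1}--\eqref{eq:step3}, we have $N(X)\le\eps^{-C}\exp(C\sqrt\eps\,t-ct/6)$. For small $\eps$ this is at most $\eps^{-C}\e^{-ct/7}$. The claim follows with $\sigma=c/(7(\alpha+c))$.
\end{proof}

We can now prove the first claim of Theorem~\ref{thm:main}. Comparing $X$ with $f_{e_1}\circ\dots\circ f_{e_k}(U_1)$ and using both parts of Lemma~\ref{lem:stable}, we get for all $k$ and all $h\le1$
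$$\|\mu_\eps*\psi_h\|_\infty\le\eps^{-C}\exp(C\eps^{3/2}k)+Ch^{-n-1}\e^{-c\eps k}.$$
The choice $k=\lceil(n+1)\log(1/h)/(c\eps)\rceil$ gives $\|\mu_\eps*\psi_h\|_\infty\le\eps^{-C}h^{-C\sqrt\eps}$. Interpolation with Proposition~\ref{prop:key} yields
$$\|\mu_\eps*(\psi_h-\psi_{2h})\|_p\le\eps^{-C}h^{\sigma/p-C\sqrt\eps}\le\eps^{-C}h^{\sigma/(2p)}$$
for $h\le1/2$, once $\eps$ is small in terms of $p$. These bounds are summable over dyadic scales. So the sequence $\mu_\eps*\psi_{2^{-i}h}$, whose weak limit is $\mu_\eps$, converges in $L^p$. Hence $\mu_\eps$ has a density in $L^p$. Identifying the measure with its density, we also have
\begin{equation}\label{eq:mollify}
\|\mu_\eps-\mu_\eps*\psi_h\|_p\le C_p\,\eps^{-C}h^{\sigma/(2p)},\qquad0<h\le1 .
\end{equation}

\subsection{Gaussian expansion}
We use the notation of Section~\ref{sect:maps} for the family $f_e$. Thus $B=L$, $G_S=G$, and $T_e(y)=y+\sqrt\eps\,v_e+\eps M_ey$. Constants may now depend on $p$.

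We first construct an almost invariant function. With $\eta=\sqrt\eps$,
$$PG(y)=\sum_e\frac{p_e}{\det(I+\eta^2M_e)}\,G\big((I+\eta^2M_e)^{-1}(y-\eta v_e)\big).$$
Every derivative of this expression in $\eta$ is $O(H)$ for small $\eta$, and at $\eta=0$ it is a polynomial times $G$. By~\eqref{eq:taylor}, the coefficients of $\eta$ and $\eta^2$ vanish. Hence
$$PG=G+\eps^{3/2}\beta_0G+O(\eps^2H)$$
for a polynomial $\beta_0$. Since $P$ preserves integrals, $\int\beta_0G=0$.

For any polynomial $\beta$, the identity $L\Sigma+\Sigma L^\top=D$ gives
$$\A(\beta G)=\Big(\tfrac12\tr(D\nabla^2\beta)-(\Sigma L^\top\Sigma^{-1}y)\cdot\nabla\beta\Big)G .$$
The first-order term acts invertibly on the homogeneous polynomials of each positive degree, because its eigenvalues there are sums of eigenvalues of $-L$. The second-order term lowers the degree. Working down from the top degree, we find $\beta$ such that $\A(\beta G)+\beta_0G$ is a constant multiple of $G$. Integration shows that the constant is zero. Adding a constant to $\beta$, we arrange that $\int\beta G=0$.

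The function $g=(1+\sqrt\eps\beta)G$ has integral one, and by~\eqref{eq:taylor} it satisfies $|Pg-g|\le C\eps^2H$. From~\eqref{eq:PH} we deduce
\begin{equation}\label{eq:almost}
|P^kg-g|\le Ck\eps^2H\qquad\text{for }k\le\eps^{-3/2}.
\end{equation}
Since $P\rho_\eps=\rho_\eps$, we can write
$$\rho_\eps-g=(\rho_\eps-\rho_\eps*\psi_h)+(P^k\rho_\eps-P^kg)*\psi_h+(P^kg-g)*\psi_h+(g*\psi_h-g).$$

Take $h=\eps^a$, with $a\ge1$ a large constant. By~\eqref{eq:mollify} and rescaling, the first term has $L^p$ norm at most $C\eps$. So has the last term, because $\|\nabla g\|_p\le C$. As $\rho_\eps$ and $g$ both have integral one, the second term equals
$$\iint\rho_\eps(y)g(y')\,\Exp\big[\psi_h(\cdot-T^{(k)}y)-\psi_h(\cdot-T^{(k)}y')\big]\,dy\,dy',$$
where $T^{(k)}$ is a composition of $k$ independent maps $T_e$. By Lemma~\ref{lem:stable}(a), its norm is at most $Ch^{-n-1}\eps^{-1/2}\e^{-c\eps k}$. This is at most $\eps$ for some $k\le C\eps^{-1}\log(1/\eps)$. For this $k$, inequality~\eqref{eq:almost} bounds the norm of the third term by $C\eps\log(1/\eps)$. The second claim of Theorem~\ref{thm:main} is proved.

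We now check the local uniformity stated in Theorem~\ref{thm:general}. Normalize $r$ by $\1\cdot r=1$, and identify $q^\perp$ and $r^\perp$ with $\real^{n-1}$ by deleting the last coordinate. Since $\alpha$ is simple, the quantities $\alpha,r,q$, the three stable families, their matrices $S$, and the polynomial $\beta$ vary continuously with the data. So the same $c$, $Q$ and $m$ work in a neighborhood, if they are chosen with some margin. Apart from these, the proof used only upper bounds on the continuous quantities just listed, and positive lower bounds on $S$, $r$ and $q$. All such bounds are locally uniform.

\subsection{Smoothness of individual opinions}
It remains to prove the conclusion of Theorem~\ref{thm:smooth}. Every nonzero nonnegative vector is a multiple of some $\theta\in\Delta'$. So it suffices to show that $\int_1^\infty a^j|\varphi_X(a\theta)|\,da<\infty$ for all such $\theta$.

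Take $\eps<\eps_2$. Then $X$ has a compactly supported density in $L^2$, so all derivatives of $\varphi_X$ are in $L^2$. By Sobolev's inequality on balls, the function
$$\varphi^*(\xi)=\sup_{|\xi'-\xi|\le1}|\varphi_X(\xi')|$$
is in $L^2$ too. From $X=AX'+b$ and $A^\top\theta=s_\theta\Psi(\theta)$ we get
$$|\varphi_X(a\theta)|^2\le\Exp\,|\varphi_X(as_\theta\Psi(\theta))|^2 .$$

Put $\gamma=\alpha_2-\alpha$, fix a small $\delta>0$, and let $\tilde\pi=\Psi(U_3)$ as before. Consider the event
$$|\log s_\theta+\alpha t|\le\delta t,\qquad|\Psi(\theta)-\tilde\pi|\le\e^{-(\gamma-\delta)t}.$$
We apply Markov's inequality with a large moment, using Lemma~\ref{lem:rank} and Lemma~\ref{lem:stable}(a) for $\Psi_e$ with rate $\gamma-\delta/2$. For small $\eps$, the event then fails with probability at most $C\e^{-(n+1)\alpha_2t}$.

Let $a_k=\e^{(\alpha_2-2\delta)t}$ and $a\in[a_k/2,a_k]$. On the event we have
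$$|as_\theta(\Psi(\theta)-\tilde\pi)|\le1,\qquad as_\theta\ge a_k':=\tfrac12\e^{(\gamma-3\delta)t}.$$
We change variable from $a$ to $as_\theta$, and then use the density bound for $\tilde\pi$ and the Jacobian from Step~2. This gives
\begin{align*}
\int_{a_k/2}^{a_k}|\varphi_X(a\theta)|^2da
&\le C\e^{-n\alpha_2t}+\e^{(\alpha+\delta)t}\,\Exp\int_{a_k'}^\infty\varphi^*(a\tilde\pi)^2da\\
&\lesssim\e^{-n\alpha_2t}+\e^{(\alpha+\delta)t}(a_k')^{1-n}\|\varphi^*\|_2^2 .
\end{align*}
Since $\alpha-(n-1)\gamma=\alpha_2-n\gamma$, the integral is at most $C(\eps)\,a_k^{1-n\gamma/\alpha_2+O(\delta+\sqrt\eps)}$, where $C(\eps)$ does not depend on $k$. By the Cauchy--Schwarz inequality,
$$\int_{a_k/2}^{a_k}a^j|\varphi_X(a\theta)|\,da\le C(\eps)\,a_k^{\,j+1-n\gamma/(2\alpha_2)+O(\delta+\sqrt\eps)}.$$
By the hypothesis on $j$, the exponent is negative if we choose first $\delta$ and then $\eps$ small. The numbers $a_k$ grow geometrically, and the intervals $[a_k/2,a_k]$ cover $[1,\infty)$. Summing over $k$ completes the proof of Theorem~\ref{thm:general}, and hence of Theorems~\ref{thm:main} and~\ref{thm:smooth}. \qed

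\section{Conclusion and open problems}
We have described the stationary law of the gossip model of~\cite{FRTI} for a strongly connected and controllable group of at least two regular agents. For every small step size, this law has a density and is close in total variation to a Gaussian centered at Friedkin and Johnsen's equilibrium. For steps near the largest admissible one, it is singular.

Several questions remain. We have not located the transition between the two regimes, nor shown that there is only one. Our threshold depends on the size of the group, and it would be useful to know whether one threshold serves for all networks of bounded degree with weights bounded below. We also do not know whether the joint density is bounded or smooth. Finally, we have not treated regular agents who are not strongly connected. A complete answer in that case would have to cover the example of Section~\ref{sect:example}, and thus all Bernoulli convolutions with ratio close to one.

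\end{document}
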